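\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Sharp stepsize conditions and rates for\\ gradient-free optimisation via integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Andrieu, Chopin, Fincato and Gerber seeks a minimum of a function $l$ on $\R^d$ by alternating a Bayesian update with a projection onto Gaussian distributions of variance $\gamma_n$. It is a gradient descent on smoothed versions of $l$. Its gradients are known to vanish along a subsequence when $\gamma_n=n^{-\beta}$, $0<\beta<1$, and the increments of $l$ obey a uniform bound. For $d\geq2$ and non-increasing stepsizes, we prove that this conclusion holds for all measurable lower-bounded objectives if and only if $\sum_n\gamma_n^2=\infty$, and for all bounded objectives if and only if $\sup_n n\gamma_n=\infty$. In the bounded case the average squared gradient is $O(\sqrt d/(n\gamma_n))$, which is optimal in both $n$ and $d$ for the stepsizes $n^{-\beta}$. For every $\beta\in(0,1)$ we also obtain convergence for sublinear perturbations of weakly convex functions, whereas linear perturbations can destroy it when $\beta>1/2$. Finally, we prove convergence of the Monte Carlo implementation, and of a randomised variant which needs only $\sum_n\gamma_n=\infty$.
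\end{abstract}

\noindent\textbf{Keywords:} Gradient-free optimisation, Model-based search, Smoothing, Lyapunov functions

\medskip
\noindent Appendix~\ref{sec:notation} collects the symbols used throughout.

\section{Introduction}

\subsection{Motivation}

We call \emph{objective} any Borel function $l\colon\R^d\to(-\infty,+\infty]$ which is finite on a set of positive Lebesgue measure and satisfies $l_*:=\inf l>-\infty$. \emph{Stepsizes} $\{\gamma_n,\,n\geq1\}$ are always positive and non-increasing. Write $\pi_{\theta,\gamma}$ for the density of $\mathcal N(\theta,\gamma\mathbf I_d)$, and
\[
\tilde\pi_{\theta,\gamma}(x)\propto e^{-l(x)}\pi_{\theta,\gamma}(x)
\]
for its Bayesian update. To minimise $l$ without derivatives, \citet{acfg24} repeatedly perform this update, project back onto the Gaussian family, and shrink the variance. The projection matches means, so that their ideal algorithm reads
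\begin{equation}\label{eq:algo}
\theta_1\in\R^d,\qquad \theta_{n+1}=\int x\,\tilde\pi_{\theta_n,\gamma_n}(x)\,\dd x .
\end{equation}
The recursion is well defined for every objective and all stepsizes. Since it is meant for black-box problems, in which properties of $l$ can rarely be checked, one would like to know which stepsizes are safe whatever $l$ is, and how fast the algorithm then converges.

\subsection{Convergence of the underlying gradient descent}

Introduce the Laplace functionals
\[
l_\gamma(\theta):=-\log\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,\dd x,\qquad l_n:=l_{\gamma_n}.
\]
Then \eqref{eq:algo} is the time-inhomogeneous gradient descent $\theta_{n+1}=\theta_n-\gamma_ng_n$, where $g_n:=\nabla l_n(\theta_n)$. The main theorem of \citet{acfg24} states that
\begin{equation}\label{S}
\liminf_{n\to\infty}\|g_n\|=0 \tag{S}
\end{equation}
when $\gamma_n=n^{-\beta}$ with $\beta\in(0,1)$, and $l$ is real-valued, lower-bounded, strongly lower semi-continuous and such that
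\begin{equation}\label{G}
|l(\theta')-l(\theta)|\leq C_l+C_l\|\theta'-\theta\|^2,\qquad\theta,\theta'\in\R^d. \tag{G}
\end{equation}
The interest of \eqref{S} lies in a first-order condition going back to \citet{enw95}: when $l_n$ epi-converges to $l$, every local minimum of $l$ is a limit of points along which $\nabla l_n$ tends to zero.

Condition \eqref{G} is more restrictive than it looks. Applied to unit steps along a segment, it forces $l$ to grow at most linearly, and so excludes $l(x)=\|x\|^2$. Our first result removes it for $\beta\leq1/2$, weakens it for all $\beta<1$, and strengthens the conclusion. Put
\[
H_n:=l_n(\theta_n)-l_*\geq0,\qquad A_n:=\frac1n\sum_{k=1}^n\|g_k\|^2 .
\]
A function $h\colon\R^d\to(-\infty,+\infty]$ is \emph{weakly convex} if $h+\rho\|\cdot\|^2/2$ is convex for some $\rho>0$. A Borel function $b\colon\R^d\to\R$ is \emph{sublinear} if, for every $\epsilon>0$, there is a $C_\epsilon$ with $|b(x)|\leq C_\epsilon+\epsilon\|x\|$ for all $x$.

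\begin{thm}\label{thm:main}
Let $l$ be an objective and let $\{\theta_n,\,n\geq1\}$ be given by \eqref{eq:algo}.
\begin{enumerate}
\item For all stepsizes and all $n\geq1$,
\begin{equation}\label{eq:tail}
\sum_{k\geq n}\gamma_k^2\|g_k\|^2\leq2\gamma_n\big(\sqrt{H_n}+\sqrt d\big)^2 .
\end{equation}
In particular \eqref{S} holds if $\sum_n\gamma_n^2=\infty$. If $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in(0,1/2]$, then $A_n=o(n^{2\beta-1})$.
\item If $\omega:=\sup l-\inf l<\infty$ then, for all stepsizes and all $n\geq1$,
\begin{equation}\label{eq:rate}
A_n\leq\frac{4(\omega+\sqrt{d\omega})}{n\gamma_n}.
\end{equation}
In particular \eqref{S} holds if $\sup_nn\gamma_n=\infty$.
\item Let $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in(0,1)$, and let $l=h+b$ with $h$ weakly convex and $b$ sublinear. Then $A_n\to0$. If $b$ is bounded, then $A_n=O(n^{\beta-1}\log n)$ and
\begin{equation}\label{eq:liminfrate}
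\liminf_{n\to\infty}n\gamma_n\|g_n\|^2<\infty .
\end{equation}
\item Let $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in(0,1)$, and let $l$ be locally bounded. Then \eqref{eq:liminfrate} holds unless $\|\theta_n\|\to\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Part 3 contains the theorem of \citet{acfg24}. Indeed, assume \eqref{G} and set $h(\theta)=\E\, l(\theta+Z)$ with $Z\sim\mathcal N(0,\mathbf I_d)$. Then $|l-h|\leq C_l(1+d)$, and $\nabla^2h(\theta)=\E[\{l(\theta+Z)-l(\theta)\}(ZZ^\top-\mathbf I_d)]$ is bounded, so $h$ is weakly convex. Note also that $A_n\to0$ implies $g_n\to0$ along a set of indices of density one.
\end{remark}

Our second result shows that Theorem~\ref{thm:main} is sharp in its stepsize conditions, in its growth condition and in its rate.

\begin{thm}\label{thm:sharp}
Let $d\geq2$. In each case below there are an objective $l$ and a point $\theta_1$ with the stated properties.
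\begin{enumerate}
\item If $\sup_nn\gamma_n<\infty$: $l$ is bounded and continuous, and \eqref{S} fails.
\item If $\gamma_n=n^{-\beta}$ with $\beta\in(0,1)$: $l$ is continuous, $|l|\leq\pi/2$, and $\liminf_nn\gamma_n\|g_n\|^2\geq c_\beta\sqrt d$, where $c_\beta>0$ depends on $\beta$ only.
\item If $\sum_n\gamma_n^2<\infty$: $l$ is real-valued and continuous, and \eqref{S} fails. When $\gamma_n=n^{-\beta}$ with $\beta>1/2$, one can also ensure that $\sup_x|l(x)|/(1+\|x\|)<\infty$.
\item If $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$: $l$ is bounded and strongly lower semi-continuous, and $\limsup_n\|g_n\|=\infty$.
\end{enumerate}
\end{thm}

\begin{corollary}
Let $d\geq2$. Property \eqref{S} holds for all objectives and all $\theta_1$ if and only if $\sum_n\gamma_n^2=\infty$. It holds for all bounded objectives and all $\theta_1$ if and only if $\sup_nn\gamma_n=\infty$.
\end{corollary}

Thus $\beta=1/2$, the value used in the experiments of \citet{acfg24}, is the largest exponent for which \eqref{G} can be dropped. Even under \eqref{G}, their theorem does not extend to $\beta=1$, and its $\liminf$ cannot be replaced by a limit. Part 2 of Theorem~\ref{thm:sharp} matches \eqref{eq:rate} in $n$ and $d$, and matches \eqref{eq:liminfrate}. Part 3 shows that, for $\beta>1/2$, the function $b$ cannot be allowed to grow linearly.

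\subsection{Beyond the ideal algorithm: randomised versions}

In practice the integral in \eqref{eq:algo} is estimated by self-normalised importance sampling:
\begin{equation}\label{eq:mc}
\theta_{n+1}=\frac{\sum_{i=1}^{N_n}e^{-l(X_n^i)}X_n^i}{\sum_{i=1}^{N_n}e^{-l(X_n^i)}},\qquad X_n^1,\dots,X_n^{N_n}\overset{\mathrm{iid}}{\sim}\pi_{\theta_n,\gamma_n}\ \text{given the past}.
\end{equation}
Convergence of this recursion is left open in \citet{acfg24,acfg25}. For random recursions we keep the notation $g_n=\nabla l_n(\theta_n)$, $H_n$ and $A_n$, and take $\theta_1$ deterministic.

\begin{thm}\label{thm:mc}
Let $l$ be a real-valued objective satisfying \eqref{G}, let $\gamma_n=\gamma_1n^{-\beta}$ with $\beta\in(0,1)$, and assume that $N_n\gamma_n\to\infty$. Then, for recursion \eqref{eq:mc}, $A_n\to0$ almost surely.
\end{thm}

The failures of \eqref{S} in Theorem~\ref{thm:sharp} disappear if the shrinking of the variance is accompanied by a small random move. Let $r_n:=1-\gamma_{n+1}/\gamma_n$, let $\bar\theta_n:=\theta_n-\gamma_ng_n$ be the usual update, and set
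\begin{equation}\label{eq:random}
\theta_{n+1}=\bar\theta_n+r_n(X_n-\bar\theta_n)+\sqrt{r_n\gamma_{n+1}}\,Z_n,
\end{equation}
where, given the past, $X_n\sim\tilde\pi_{\bar\theta_n,\gamma_n}$ and $Z_n\sim\mathcal N(0,\mathbf I_d)$ are independent.

\begin{thm}\label{thm:random}
For every objective and all stepsizes, recursion \eqref{eq:random} satisfies
\[
\E\exp\Big\{\frac12\sum_{n\geq1}\gamma_n\|g_n\|^2\Big\}\leq e^{H_1}.
\]
If $\sum_n\gamma_n=\infty$ then, almost surely, \eqref{S} holds and every accumulation point of $\{\theta_n,\,n\geq1\}$ is the limit of a subsequence along which $g_n\to0$.
\end{thm}

\subsection{Links to earlier work}

The closest work after \citet{acfg24} is \citet{acfg25}, which allows noisy evaluations and stepsizes that differ from the variances. It keeps an increment bound which implies \eqref{G}, and its convergence theorems concern power sequences and state no rates. For recursion \eqref{eq:algo} it yields $g_n\to0$ when $l$ is, in addition, uniformly H\"older at small scales with exponent above $1/2$; we do not improve on that statement. Theorem 2 of that paper, in its December 2025 version, formally includes the case of a bounded $l$ with stepsizes and variances equal to $1/n$. Part 1 of our Theorem~\ref{thm:sharp} shows that this endpoint has to be excluded. (Their Lemma 1 needs an error term of order $1/n$ to be negligible against the stepsize.)

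\citet{mz26} prove finite-time bounds for Borel objectives, assuming that $l$ is bounded, or that it is locally bounded and the iterates are bounded. Their algorithm is a different one, based on linear smoothing with a compactly supported kernel.

With a fixed variance, \eqref{eq:algo} is Gaussian mean shift \citep{cm02}, and also the iteration of the approximate proximal map of \citet{ohw23}. In that setting \citet{fsw26} obtain an ergodic stationarity rate. For continuous $l$ with $e^{-l}$ integrable, \citet{nlmv26} prove convergence of the iterates, and treat the sampled version when its trajectory is bounded. A fixed variance makes $l_\gamma$ a Lyapunov function. The difficulty here is that $l_\gamma(\theta)$ may grow like $1/\gamma$ as $\gamma\downarrow0$.

Several of our tools are borrowed. Lemma~\ref{lem:descent} is the classical ascent argument for mean shift and the Gaussian descent lemma of \citet{acfg24}, written with two variances. Lemma~\ref{lem:moment} is an explicit Euclidean estimate of the type proved by \citet{ham93} for bounded solutions of the heat equation; we derive it with the chi-square computation of \citet{lm00}. Combining a descent step with monotonicity in an annealing parameter is an idea used in clustering by \citet{xl19}. The random move in \eqref{eq:random} is the exact reverse transition of a diffusion model, as in \citet{hja20}.

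\subsection{Organisation of the paper}

Section~\ref{sec:gd} records two facts on inhomogeneous gradient descent which do not depend on the smoothing. Section~\ref{sec:laplace} studies Laplace functionals and constructs a Lyapunov function valid for every objective. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Sections~\ref{sec:main} and~\ref{sec:sharp}, and Theorems~\ref{thm:mc} and~\ref{thm:random} in Section~\ref{sec:random}. Section~\ref{sec:discussion} lists the questions that remain.

\section{Results on inhomogeneous gradient descent}\label{sec:gd}

The first lemma turns a tail bound such as \eqref{eq:tail} into a bound on averages, with no logarithmic loss.

\begin{lemma}\label{lem:abel}
Let $a_k\geq0$ satisfy $\sum_{k\geq n}\gamma_k^2a_k\leq C\gamma_n$ for all $n\geq1$. Then $\sum_{k=1}^na_k\leq2C/\gamma_n$ for all $n\geq1$.
\end{lemma}
\begin{proof}
With the convention $\gamma_0^{-1}=0$, we have $0\leq\gamma_j^{-2}-\gamma_{j-1}^{-2}\leq2\gamma_j^{-1}(\gamma_j^{-1}-\gamma_{j-1}^{-1})$. Hence
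\[
\sum_{k=1}^na_k=\sum_{j=1}^n(\gamma_j^{-2}-\gamma_{j-1}^{-2})\sum_{k=j}^n\gamma_k^2a_k\leq2C\sum_{j=1}^n(\gamma_j^{-1}-\gamma_{j-1}^{-1})=\frac{2C}{\gamma_n}.\qedhere
\]
\end{proof}

The second is a standard argument from stochastic approximation.

\begin{lemma}\label{lem:cluster}
Let $\theta_{n+1}=\theta_n-\gamma_ng_n+e_n$ in $\R^d$, where $\sum_n\gamma_n=\infty$, $\sum_n\gamma_n\|g_n\|^2<\infty$ and $\sum_ne_n$ converges. Then every accumulation point $\theta_*$ of $\{\theta_n\}$ is the limit of a subsequence along which $g_n\to0$.
\end{lemma}
\begin{proof}
Otherwise there are $\epsilon>0$ and $n_0$ such that $\|g_n\|\geq\epsilon$ on $I:=\{n\geq n_0\colon\|\theta_n-\theta_*\|<\epsilon\}$. Then $\sum_{n\in I}\gamma_n\|g_n\|<\infty$. Choose $m\geq n_0$ such that
\[
\|\theta_m-\theta_*\|+\sum_{n\in I,\,n\geq m}\gamma_n\|g_n\|+\sup_{n\geq m}\Big\|\sum_{k=m}^ne_k\Big\|<\epsilon .
\]
By induction every $n\geq m$ lies in $I$. So $\sum_{n\geq m}\gamma_n\|g_n\|^2\geq\epsilon^2\sum_{n\geq m}\gamma_n=\infty$, a contradiction.
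\end{proof}

\section{Laplace functionals}\label{sec:laplace}

Let $\bar x(\theta,\gamma)$ be the mean of $\tilde\pi_{\theta,\gamma}$ and, for $X\sim\tilde\pi_{\theta,\gamma}$, let
\[
M(\theta,\gamma):=\gamma^{-1}\E\|X-\theta\|^2,\qquad m(\theta,\gamma):=\gamma^{-1}\E\|X-\bar x(\theta,\gamma)\|^2 .
\]
Since $e^{-l}$ is bounded and not almost everywhere zero, these quantities are finite and $l_\gamma(\theta)$ is smooth in $(\theta,\gamma)$. Differentiation under the integral gives
\begin{equation}\label{eq:derivatives}
\gamma\nabla l_\gamma(\theta)=\theta-\bar x(\theta,\gamma),\qquad-\gamma\,\partial_\gamma l_\gamma(\theta)=\tfrac12\{M(\theta,\gamma)-d\}.
\end{equation}

\subsection{Descent lemma with a change of variance}

\begin{lemma}\label{lem:descent}
For $\theta,\theta'\in\R^d$ and $0<\gamma'\leq\gamma$,
\[
l_{\gamma'}(\theta')\leq l_\gamma(\theta)-\frac\gamma2\|\nabla l_\gamma(\theta)\|^2+\frac12\Big(\frac\gamma{\gamma'}-1\Big)m(\theta,\gamma)+\frac{\|\theta'-\bar x(\theta,\gamma)\|^2}{2\gamma'}.
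\]
\end{lemma}
\begin{proof}
For $X\sim\tilde\pi_{\theta,\gamma}$ we have $e^{l_\gamma(\theta)-l_{\gamma'}(\theta')}=\E[\pi_{\theta',\gamma'}(X)/\pi_{\theta,\gamma}(X)]$. By Jensen's inequality,
\[
l_{\gamma'}(\theta')-l_\gamma(\theta)\leq\frac{\E\|X-\theta'\|^2}{2\gamma'}-\frac{\E\|X-\theta\|^2}{2\gamma}+\frac d2\log\frac{\gamma'}\gamma .
\]
The last term is non-positive. It remains to use $\E\|X-a\|^2=\gamma m+\|\bar x-a\|^2$ for $a=\theta$ and $a=\theta'$, together with \eqref{eq:derivatives}.
\end{proof}

Taking $\gamma'=\gamma=\gamma_n$ and $\theta'=\bar x(\theta_n,\gamma_n)$ gives
\begin{equation}\label{eq:descent}
l_n(\theta_n-\gamma_ng_n)\leq l_n(\theta_n)-\tfrac12\gamma_n\|g_n\|^2 .
\end{equation}

\subsection{A Lyapunov function for all objectives}

The cost of reducing the variance at a point can be bounded by the value of $l_\gamma$ at that point alone.

\begin{lemma}\label{lem:moment}
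With $H=l_\gamma(\theta)-l_*$, we have $\frac12\{M(\theta,\gamma)-d\}\leq H+\sqrt{dH}$.
\end{lemma}
\begin{proof}
Note that $\tilde\pi_{\theta,\gamma}\leq e^H\pi_{\theta,\gamma}$. For $\lambda\in(0,1)$, Jensen's inequality then yields
\[
\frac{\lambda M}2\leq\log\int e^{\lambda\|x-\theta\|^2/(2\gamma)}\tilde\pi_{\theta,\gamma}(x)\,\dd x\leq H-\frac d2\log(1-\lambda)\leq H+\frac{d\lambda}2+\frac{d\lambda^2}{4(1-\lambda)}.
\]
With $s=(1-\lambda)/\lambda$ this reads $\frac12(M-d)\leq H+sH+d/(4s)$. Take the infimum over $s>0$.
\end{proof}

\begin{prop}\label{prop:lyapunov}
For every objective and every $\theta\in\R^d$, the function
\[
\gamma\mapsto V_\gamma(\theta):=\gamma\Big(\sqrt{l_\gamma(\theta)-l_*}+\sqrt d\Big)^2
\]
is non-decreasing. If $\omega<\infty$, then so is $\gamma\mapsto U_\gamma(\theta):=\gamma\{l_\gamma(\theta)-l_*+\sqrt{d\omega}\}$.
\end{prop}
\begin{proof}
The claim is trivial if $l=l_*$ almost everywhere. Otherwise $H(\gamma):=l_\gamma(\theta)-l_*$ is positive, and $\gamma H'\geq-(H+\sqrt{dH})$ by \eqref{eq:derivatives} and Lemma~\ref{lem:moment}. Therefore
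\[
\partial_\gamma V_\gamma(\theta)\geq(\sqrt H+\sqrt d)^2-\big(1+\sqrt{d/H}\big)\big(H+\sqrt{dH}\big)=0 .
\]
Similarly $\partial_\gamma U_\gamma(\theta)\geq\sqrt{d\omega}-\sqrt{dH}\geq0$, because $H\leq\omega$.
\end{proof}

\subsection{Posterior variance under weak convexity}

We use the contraction theorem of \citet{caf00} in the following form. If a probability density on $\R^d$ is proportional to $\exp\{-\|x\|^2/(2\sigma^2)-F(x)\}$, with $F\colon\R^d\to(-\infty,+\infty]$ convex, then it is the image of $\mathcal N(0,\mathbf I_d)$ under a $\sigma$-Lipschitz map.

\begin{lemma}\label{lem:variance}
Let $l=h+b$ be an objective, where $h+\rho\|\cdot\|^2/2$ is convex and $|b(x)|\leq C+\epsilon\|x\|$ with $\epsilon\in[0,1]$. If $\gamma\leq\min\{1,1/(2\rho)\}$, then
\[
m(\theta,\gamma)\leq32\big(C+19d+\epsilon\|\bar x(\theta,\gamma)\|\big),\qquad\theta\in\R^d .
\]
\end{lemma}
\begin{proof}
Let $\mu\propto e^{-h}\pi_{\theta,\gamma}$ and $\nu=\tilde\pi_{\theta,\gamma}\propto e^{-b}\mu$. Then $\mu$ is the image of $\mathcal N(0,\mathbf I_d)$ under a $\sqrt{2\gamma}$-Lipschitz map $T$. With $a=T(0)$, this gives
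\[
\E_\mu\|X-a\|\leq\sqrt{2d},\qquad\E_\mu e^{\|X-a\|^2/(8\gamma)}\leq2^{d/2}.
\]
Put $s^2=\E_\nu\|X-a\|^2$, so that $m\leq s^2/\gamma$ and $\|a\|\leq\|\bar x\|+s$. By Jensen's inequality, first under $\nu$ and then under $\mu$,
\[
\frac{s^2}{8\gamma}+\E_\nu b\leq\log\frac{\E_\mu e^{\|X-a\|^2/(8\gamma)}}{\E_\mu e^{-b}}\leq\frac d2+\E_\mu b .
\]
Moreover,
\[
\E_\mu b-\E_\nu b\leq2C+\epsilon\big(2\|a\|+\sqrt{2d}+s\big)\leq2C+2\epsilon\|\bar x\|+\sqrt{2d}+3s .
\]
Since $3s\leq s^2/(16\gamma)+36$ and $d/2+\sqrt{2d}+36\leq38d$, we get $s^2/(16\gamma)\leq2C+2\epsilon\|\bar x\|+38d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\emph{Part 1.} The map $H\mapsto(\sqrt H+\sqrt d)^2-H$ is non-decreasing. Hence Proposition~\ref{prop:lyapunov} and \eqref{eq:descent} give
\[
V_{\gamma_{k+1}}(\theta_{k+1})\leq V_{\gamma_k}(\theta_{k+1})\leq V_{\gamma_k}(\theta_k)-\tfrac12\gamma_k^2\|g_k\|^2 .
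\]
Summing over $k\geq n$ proves \eqref{eq:tail}. Thus $\sum_k\gamma_k^2\|g_k\|^2<\infty$, which implies \eqref{S} when $\sum_k\gamma_k^2=\infty$. When $\gamma_n\downarrow0$, Kronecker's lemma gives $n\gamma_n^2A_n\to0$.

\medskip\noindent\emph{Part 2.} The same argument with $U$ in place of $V$ gives $\sum_{k\geq n}\gamma_k^2\|g_k\|^2\leq2\gamma_n(\omega+\sqrt{d\omega})$, and Lemma~\ref{lem:abel} yields \eqref{eq:rate}. If $\sup_nn\gamma_n=\infty$ then $\liminf_nA_n=0$, which implies \eqref{S}.

\medskip\noindent\emph{Part 3.} Let $D_n=\sum_{k=1}^n\gamma_k\|g_k\|^2$, fix $n_0$ with $\gamma_{n_0}\leq\min\{1,1/(2\rho)\}$, and let $\epsilon\in(0,1]$. Below, $K$ denotes constants that depend on neither $n$ nor $\epsilon$. As $\gamma_k/\gamma_{k+1}-1\leq1/k$, Lemmas~\ref{lem:descent} and~\ref{lem:variance} give, for $k\geq n_0$,
\[
\gamma_k\|g_k\|^2\leq2(H_k-H_{k+1})+\frac{32}k\big(C_\epsilon+19d+\epsilon\|\theta_{k+1}\|\big).
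\]
For $k\leq n$, the Cauchy--Schwarz inequality shows that
\[
\|\theta_{k+1}-\theta_1\|\leq\sum_{j=1}^k\gamma_j\|g_j\|\leq Kk^{(1-\beta)/2}\sqrt{D_n}.
\]
Summing over $n_0\leq k\leq n$, we obtain $D_n\leq K(1+C_\epsilon)\log(n+1)+K\epsilon\, n^{(1-\beta)/2}\sqrt{D_n}$, and therefore
\begin{equation}\label{eq:Dn}
D_n\leq K(1+C_\epsilon)\log(n+1)+K\epsilon^2n^{1-\beta}.
\end{equation}
Since $A_n\leq D_n/(n\gamma_n)$, it follows that $\limsup_nA_n\leq K\epsilon^2$ for every $\epsilon$, so $A_n\to0$.

If $b$ is bounded, \eqref{eq:Dn} also holds with $\epsilon=0$, and $D_n=O(\log n)$. This gives the stated bound on $A_n$. It also gives \eqref{eq:liminfrate}, because $D_n=\sum_{k\leq n}k^{-1}(k\gamma_k\|g_k\|^2)$.

\medskip\noindent\emph{Part 4.} Suppose that $\|\theta_n\|\leq R$ for infinitely many $n$. For these $n$, and with $Z\sim\mathcal N(0,\mathbf I_d)$,
\[
l_n(\theta_n)\leq\sup_{\|x\|\leq R+1}l(x)-\log\P(\sqrt{\gamma_1}\|Z\|\leq1),
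\]
so that $H_n$ is bounded along them. By \eqref{eq:tail}, each such $n$ admits a $k\in[n,2n]$ with $n\gamma_{2n}^2\|g_k\|^2\leq K\gamma_n$. For this $k$ we have $k\gamma_k\|g_k\|^2\leq2K(\gamma_n/\gamma_{2n})^2\leq8K$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\subsection{Overview}

Write points of $\R^d$ as $(x,y)\in\R\times\R^{d-1}$, let $(Z,Z')$ be a standard Gaussian vector split in the same way, and put $\tau_n=\sum_{k<n}\gamma_k$. Our objectives are even in $y$. Iterates started on the axis $\{y=0\}$ therefore stay there, and $\theta_n=(x_n,0)$ with
\[
x_{n+1}=x_n+\gamma_nv_n(x_n),\qquad v_n(x):=-\partial_xl_n(x,0),\qquad\|g_n\|=|v_n(x_n)| .
\]
As $\gamma_n$ decreases, the kernel reads $l$ closer and closer to the axis. In Parts 1--3 we use this to give $l_n(\cdot,0)$ a slope which travels to the right and carries the iterate with it. Two lemmas serve for Parts 1 and 2. Let $\psi=\exp\circ\arctan$.

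\begin{lemma}\label{lem:wave}
Consider a family of pairs of random variables $(\zeta,\xi)$, with $\zeta>0$, such that $\E\zeta^2$ is bounded and the laws of $(\log\zeta,\xi)$ are tight. For each pair let
\[
p(z)=\frac{\E[\zeta\,\psi'(z\zeta+\xi)]}{\E[\psi(z\zeta+\xi)]},\qquad z\in\R .
\]
Then, uniformly over the family, $p$ is bounded, $p\geq c(R)>0$ on $[-R,R]$ for each $R>0$, and $p(z)\to0$ as $z\to+\infty$.
\end{lemma}
\begin{proof}
The function $p$ is within a factor $e^\pi$ of $\E[\zeta/\{1+(z\zeta+\xi)^2\}]$, which is at most $\E\zeta$. Let $E_L=\{L^{-1}\leq\zeta\leq L,\ |\xi|\leq L\}$. By tightness, $\P(E_L)\to1$ uniformly as $L\to\infty$. On $E_L$ the integrand is at least $L^{-1}/\{1+(R+1)^2L^2\}$ when $|z|\leq R$, which gives the lower bound. On $E_L$ it is at most $L/\{1+(z/L-L)^2\}$ when $z\geq L^2$, and the complement contributes at most $\{\E\zeta^2\,\P(E_L^c)\}^{1/2}$. Letting $z\to\infty$ and then $L\to\infty$ gives the limit.
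\end{proof}

\begin{lemma}\label{lem:trap}
Assume that each $v_n$ is bounded. Let $z_n$ be a non-constant affine function of $x_n$, with coefficients depending on $n$, and write the recursion as $z_{n+1}=z_n+\Delta_n(z_n)$. Assume that, for some $R>0$ and all $n\geq n_0$,
\[
|\Delta_n|\leq1\text{ on }[-1,R+1],\qquad\Delta_n\geq0\text{ on }[-1,0],\qquad\Delta_n\leq0\text{ on }[R,R+1].
\]
Then $x_1$ can be chosen so that $z_n\in[-1,R+1]$ for all $n\geq n_0$.
\end{lemma}
\begin{proof}
Each map $x\mapsto x+\gamma_nv_n(x)$ is continuous and at bounded distance from the identity, hence onto. So we can choose $x_1$ with $z_{n_0}=0$. For $n\geq n_0$, the map $z\mapsto z+\Delta_n(z)$ sends each of $[-1,0]$, $[0,R]$ and $[R,R+1]$ into $[-1,R+1]$.
\end{proof}

\subsection{Part 1: stepsizes of order at most $1/n$}

Let $S=\sup_nn\gamma_n$. Then $\sum_{k\geq n}\gamma_k^2\leq\int_0^\infty\min\{\gamma_n,S/s\}^2\,\dd s=2S\gamma_n$. For $\kappa\in(0,1]$ define
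\[
\Gamma(y)=\sum_{k\geq1}\frac{\gamma_k^2}{\gamma_k+\|y\|^2},\qquad l(x,y)=-\arctan\{x-\kappa\Gamma(y)\},
\]
with $\arctan(-\infty)=-\pi/2$. The function $\Gamma$ is finite for $y\neq0$ and, by monotone convergence at $0$, continuous as a map into $(0,\infty]$. Hence $l$ is bounded and continuous. Splitting the series at $k=n$ gives, for $y\neq0$,
\[
|\Gamma(\sqrt{\gamma_n}\,y)-\tau_n|\leq(n-1)\gamma_n\|y\|^2+\frac{\sum_{k\geq n}\gamma_k^2}{\gamma_n\|y\|^2}\leq S\big(\|y\|^2+2\|y\|^{-2}\big).
\]
Lemma~\ref{lem:wave} therefore applies to the family
\[
\zeta=1,\qquad\xi=\sqrt{\gamma_n}Z-\kappa\{\Gamma(\sqrt{\gamma_n}Z')-\tau_n\},\qquad n\geq1,\quad\kappa\in(0,1].
\]
Fix $\kappa=\min\{1,c(1)\}$ and call the corresponding functions $p_n$. Then $v_n(x)=p_n(x-\kappa\tau_n)$, so that for $z_n=x_n-\kappa\tau_n$ we have $\Delta_n(z)=\gamma_n\{p_n(z)-\kappa\}$. Choose $R>0$ with $p_n\leq\kappa$ on $[R,\infty)$ for all $n$. As $\gamma_n\to0$, Lemma~\ref{lem:trap} applies, and $\|g_n\|=p_n(z_n)\geq c(R+1)$ for all large $n$. \qed

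\subsection{Part 2: the lower bound on the rate}

Let $\alpha=(1-\beta)/2$, $B=\sqrt{d-1}$ and $a>0$, and define
\[
l(x,y)=-\arctan\big\{ax\,(\|y\|/B)^{2\alpha/\beta}-B\big\}.
\]
At the point $(x,0)+n^{-\beta/2}(Z,Z')$, the argument of the arctangent equals $z\zeta+\xi$, where
\[
z=an^{-\alpha}x-B,\qquad\zeta=\Big(\frac{\|Z'\|^2}{d-1}\Big)^{\alpha/\beta},\qquad\xi=B(\zeta-1)+an^{-1/2}Z\zeta .
\]
Thus $v_n(x)=an^{-\alpha}p_n(z)$, with $p_n$ the function associated with this pair, and each $v_n$ is bounded.

We apply Lemma~\ref{lem:wave} to the family indexed by all $d\geq2$, $a>0$ and $n\geq a^2$. For an integer $j\geq2\alpha/\beta$, Jensen's inequality gives $\E\zeta^2\leq1+\E Z^{2j}$. As $d\to\infty$, $\zeta\to1$ in probability, and $B(\zeta-1)$ converges in law by the central limit theorem and the delta method. This proves tightness. The constants of Lemma~\ref{lem:wave} consequently depend on $\beta$ only.

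Now take $a^2=\Lambda B$ with $\Lambda=1/c(1)$, and let $z_n=an^{-\alpha}x_n-B$. Since $\beta+2\alpha=1$,
\[
z_{n+1}+B=(1+1/n)^{-\alpha}\{z_n+B+\Lambda B\,p_n(z_n)/n\}.
\]
With $\alpha_n=n\{(1+1/n)^\alpha-1\}\in[\alpha/2,\alpha]$, this means that
\[
\Delta_n(z)=\frac{B}{n(1+1/n)^\alpha}\Big\{\Lambda p_n(z)-\alpha_n\Big(1+\frac zB\Big)\Big\}.
\]
Let $n\geq a^2$. On $[-1,0]$ the braces are at least $1-\alpha>0$. Choose $R>0$, depending on $\beta$ only, such that $\Lambda p_n\leq\alpha/2$ on $[R,\infty)$; the braces are non-positive there. Finally $|\Delta_n|\leq1$ on $[-1,R+1]$ for large $n$. By Lemma~\ref{lem:trap}, for a suitable $x_1$ and all large $n$,
\[
n\gamma_n\|g_n\|^2=a^2p_n(z_n)^2\geq\Lambda\,c(R+1)^2\sqrt{d/2}.
\]
This is the required bound. \qed

\subsection{Part 3: square-summable stepsizes}

If $\sup_nn\gamma_n<\infty$ we use Part 1. This covers $\beta\geq1$, and also summable stepsizes, since $n\gamma_n\leq\sum_k\gamma_k$. We may thus assume that $\tau_n\to\infty$. We may also take $d=2$, letting $l$ ignore any further coordinates.

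\emph{Step 1: the slope.} Let $q=\gamma_1$ on $(-\infty,1]$ and $q=\gamma_n$ on $(1+\tau_n,1+\tau_{n+1}]$, and let $Q(s)=\int_s^\infty q$. Then $Q(1+\tau_n)=\sum_{k\geq n}\gamma_k^2<\infty$, and $Q$ is a decreasing homeomorphism from $\R$ onto $(0,\infty)$. Define
\[
f(x,y)=\exp\big\{-\big(Q^{-1}(y^2/2)-x\big)_+\big\}\quad(y\neq0),\qquad f(x,0)=0 .
\]
This function is continuous, with values in $[0,1]$. For fixed $n$ put
\[
F(s)=\P\big(Z'^2/2\geq Q(s)/\gamma_n\big),\qquad w(s)=\E f(s,\sqrt{\gamma_n}Z'),\qquad u_n(x)=\E\, w(x+\sqrt{\gamma_n}Z).
\]
The identity $e^{-t_+}=\int_0^\infty e^{-r}\mathbf 1\{t\leq r\}\,\dd r$ gives $w(s)=\int_0^\infty e^{-r}F(s+r)\,\dd r$. As $F$ is continuous, positive and increasing, $w'=w-F\in[0,w]$. Hence $0\leq u_n'\leq u_n$.

The density of $Z'^2/2$ is $e^{-r}/\sqrt{\pi r}$, so $\P(Z'^2/2\geq r+1)\leq e^{-1}\P(Z'^2/2\geq r)$ for $r\geq0$. For $s\leq\tau_n$ we have $Q(s)-Q(s+1)\geq\gamma_n$, whence $F(s+1)\geq eF(s)$ and
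\[
w(s)\geq(1-e^{-1})F(s)+e^{-1}F(s+1)\geq\tfrac32F(s).
\]
Thus $w'\geq w/3$ on $(-\infty,\tau_n]$. Since $\log w$ is $1$-Lipschitz, for $x\leq\tau_n$ we get, keeping only $\{Z\leq0\}$ in the first bound,
\[
u_n'(x)\geq\tfrac16w(x)\,\E e^{-\sqrt{\gamma_1}|Z|},\qquad u_n(x)\leq w(x)\,\E e^{\sqrt{\gamma_1}|Z|}.
\]
So there is a $c\in(0,1)$, independent of $n$, such that
\begin{equation}\label{eq:slope}
3c\,u_n(x)\leq u_n'(x)\leq u_n(x),\qquad x\leq\tau_n .
\end{equation}
Moreover $u_n\geq w/2\geq F/2$, and $\inf_{r\geq0}e^{2r}\P(Z'^2/2\geq r)>0$. Hence, for an absolute constant $c'>0$,
\begin{equation}\label{eq:mass}
u_n(x)\geq c'\epsilon_n\quad\text{for }x\geq c\tau_n,\qquad\text{where }\epsilon_n:=e^{-2Q(c\tau_n)/\gamma_n}.
\end{equation}

\emph{Step 2: a positive correction.} The function $-\log f$ is infinite on the axis, so we add a small term to $f$. Let $R=2\sqrt{Q(0)}$. We claim that there are a positive non-increasing $\eta\in C^1(\R)$ and a constant $K_0$ such that $\bar\eta:=\eta+|\eta'|$ satisfies
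\begin{equation}\label{eq:eta}
\bar\eta\leq K_0\text{ on }\R,\qquad\bar\eta\leq K_0\epsilon_n\text{ on }[c\tau_n-R,\infty)\text{ for all }n.
\end{equation}
In general, take a smooth non-increasing $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and set
\[
\eta(s)=\sum_{j\geq1}2^{-j}\chi(s-j)\min\{\epsilon_n\colon c\tau_n-R\leq j\}.
\]
Each minimum is over a finite non-empty set, and only terms with $j>s$ contribute at $s$. This gives \eqref{eq:eta}.

When $\gamma_n=n^{-\beta}$ with $\beta\in(1/2,1)$ we choose differently. Here $1+\tau_n\asymp n^{1-\beta}$ and $Q(1+\tau_n)\asymp n^{1-2\beta}$, so $Q(s)\asymp(1+s)^{(1-2\beta)/(1-\beta)}$ for $s\geq0$. Hence $Q(c\tau_n)/\gamma_n\asymp n^{1-\beta}$, and $\epsilon_n\geq e^{-L(1+c\tau_n)}$ for some $L>0$. The function $\eta(s)=1/(1+e^{Ls})$ has $\bar\eta(s)\leq(1+L)\min\{1,e^{-Ls}\}$, and so satisfies \eqref{eq:eta}.

\emph{Step 3: conclusion.} Let $\delta=cc'/(2K_0)$ and
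\[
l(x,y)=-\log\{f(x,y)+\delta\eta(x)\}.
\]
This function is continuous, and $-\log(1+\delta K_0)\leq l(x,y)\leq-\log\{\delta\eta(x)\}$. With the second choice of $\eta$ it grows at most linearly.

Let $x\in[c\tau_n,\tau_n]$. Since $\P(\sqrt{\gamma_n}Z<-R)\leq e^{-2Q(0)/\gamma_n}\leq\epsilon_n$, the bounds \eqref{eq:mass} and \eqref{eq:eta} give
\[
\delta\,\E\bar\eta(x+\sqrt{\gamma_n}Z)\leq2\delta K_0\epsilon_n\leq c\,u_n(x).
\]
Combining this with \eqref{eq:slope} and $\eta'\leq0$, we find
\[
v_n(x)=\frac{u_n'(x)+\delta\,\E\eta'(x+\sqrt{\gamma_n}Z)}{u_n(x)+\delta\,\E\eta(x+\sqrt{\gamma_n}Z)}\in\Big[\frac{2c}{1+c},1\Big]\subset[c,1].
\]
Starting from $x_1=\tau_1=0$, induction shows that $x_n\in[c\tau_n,\tau_n]$ and $\|g_n\|\geq c$ for all $n$. \qed

\subsection{Part 4: the whole sequence need not converge}

This example uses the first coordinate only, so we take $d=1$. Choose $0<a_1<a_2<\cdots$ tending to infinity, so large that $\gamma_n\leq16^{-j}$ whenever $ne^5\sqrt{\gamma_1}\geq a_j$. Let
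\[
l(x)=-\arctan x-\sum_{j\geq1}2^{-j}\mathbf 1\{x\geq a_j\}.
\]
The function $l$ is bounded, lower semi-continuous and right-continuous, with isolated jumps. It is therefore strongly lower semi-continuous. The increasing function $f=e^{-l}$ takes values in $[e^{-2},e^3]$, and $v_n(x)=\int\pi_{x,\gamma_n}\,\dd f\big/\int\pi_{x,\gamma_n}f$. Using \eqref{eq:derivatives} for the upper bound, we obtain
\[
e^{-5}\Big\{\E\frac1{1+(x+\sqrt{\gamma_n}Z)^2}+\sum_{j\geq1}2^{-j}\pi_{x,\gamma_n}(a_j)\Big\}\leq v_n(x)\leq\frac{e^5}{\sqrt{\gamma_n}}.
\]
Take $x_1=0$. The $v_n$ are bounded away from zero on compact sets, uniformly in $n$, and $\sum_n\gamma_n=\infty$; hence $x_n\uparrow\infty$. Given $j$, let $n$ satisfy $x_n\leq a_j<x_{n+1}$. Then $a_j-x_n\leq e^5\sqrt{\gamma_n}$ and $a_j\leq ne^5\sqrt{\gamma_1}$. With $\phi$ the standard normal density, it follows that
\[
\|g_n\|\geq e^{-5}2^{-j}\gamma_n^{-1/2}\phi(e^5)\geq e^{-5}\phi(e^5)\,2^j .
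\]
As $j$ is arbitrary, $\limsup_n\|g_n\|=\infty$. \qed

\section{Proofs of Theorems~\ref{thm:mc} and~\ref{thm:random}}\label{sec:random}

In both proofs $e_n:=\theta_{n+1}-\theta_n+\gamma_ng_n$, and $\mathcal F_n$ is generated by the variables drawn before iteration $n$.

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
We begin with a routine moment bound for importance sampling. Fix $n_0$ with $32C_l\gamma_{n_0}\leq1$, let $k\geq n_0$, and work conditionally on $\mathcal F_k$. Write $X_k^i=\theta_k+\sqrt{\gamma_k}Z_i$ and $W_i=\exp\{l(\theta_k)-l(X_k^i)\}$. By \eqref{G}, both $W_i$ and $1/W_i$ are at most $\exp\{C_l+\|Z_i\|^2/32\}$. Hence $\bar z:=\E[W_1Z_1]/\E W_1$, $m(\theta_k,\gamma_k)$, $\E W_1^{-8}$ and $\E\|W_1(Z_1-\bar z)\|^8$ are bounded by constants $K$ that depend on $C_l$ and $d$ only. We have
\[
\frac{e_k}{\sqrt{\gamma_k}}=\frac{N_k^{-1}\sum_iW_i(Z_i-\bar z)}{N_k^{-1}\sum_iW_i}.
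\]
The numerator is an average of centred i.i.d.\ vectors, so its eighth moment is at most $KN_k^{-4}$ by the Marcinkiewicz--Zygmund inequality. By convexity, the reciprocal of the denominator has eighth moment at most $\E W_1^{-8}$. For $Y_k:=\|e_k\|^2/\gamma_{k+1}$, the Cauchy--Schwarz inequality thus gives $\E[Y_k^2\mid\mathcal F_k]\leq KN_k^{-2}$.

Since $1/N_k=o(k^{-\beta})$, we have $\sum_{k=n_0}^n\E[Y_k\mid\mathcal F_k]=o(n^{1-\beta})$. Moreover the martingale $\sum_{k=n_0}^nk^{\beta-1}(Y_k-\E[Y_k\mid\mathcal F_k])$ has increments of variance $O(k^{-2})$, and so converges almost surely. By Kronecker's lemma, $\sum_{k=n_0}^nY_k=o(n^{1-\beta})$ almost surely. Finally, Lemma~\ref{lem:descent} gives
\[
\gamma_k\|g_k\|^2\leq2(H_k-H_{k+1})+K/k+Y_k .
\]
Summing, we get $n\gamma_nA_n\leq\sum_{k\leq n}\gamma_k\|g_k\|^2=o(n^{1-\beta})$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
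Suppose first that $\gamma_{n+1}<\gamma_n$. Given $\mathcal F_n$, consider the probability density
\[
(\theta',x)\mapsto e^{l_n(\bar\theta_n)}\,\pi_{\bar\theta_n,\gamma_n-\gamma_{n+1}}(\theta')\,\pi_{\theta',\gamma_{n+1}}(x)\,e^{-l(x)} .
\]
Its $x$-marginal is $\tilde\pi_{\bar\theta_n,\gamma_n}$, and the conditional law of $\theta'$ given $x$ is $\mathcal N(\bar\theta_n+r_n(x-\bar\theta_n),r_n\gamma_{n+1}\mathbf I_d)$. It is therefore the density of $(\theta_{n+1},X_n)$. Integrating out $x$ shows that $\theta_{n+1}$ has density $e^{l_n(\bar\theta_n)-l_{n+1}(\theta')}\pi_{\bar\theta_n,\gamma_n-\gamma_{n+1}}(\theta')$. By \eqref{eq:descent},
\[
\E\big[e^{H_{n+1}}\mid\mathcal F_n\big]=e^{l_n(\bar\theta_n)-l_*}\leq e^{H_n-\gamma_n\|g_n\|^2/2}.
\]
The same holds when $\gamma_{n+1}=\gamma_n$, since then $\theta_{n+1}=\bar\theta_n$. Thus $\exp\{H_n+\frac12\sum_{k<n}\gamma_k\|g_k\|^2\}$ is a positive supermartingale. As $H_n\geq0$, monotone convergence gives the stated bound. In particular $\sum_n\gamma_n\|g_n\|^2<\infty$ almost surely, which implies \eqref{S} when $\sum_n\gamma_n=\infty$. The supermartingale converges, so also $\sup_nH_n<\infty$ almost surely.

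By Lemma~\ref{lem:cluster}, it remains to check that $\sum_ne_n$ converges almost surely. The series $\sum_n\sqrt{r_n\gamma_{n+1}}Z_n$ does, because $\sum_nr_n\gamma_{n+1}\leq\gamma_1$. Next, Lemma~\ref{lem:moment} and \eqref{eq:descent} give $M(\bar\theta_n,\gamma_n)\leq(\sqrt{2H_n}+\sqrt d)^2$, while $r_n\sqrt{\gamma_n}\leq2(\sqrt{\gamma_n}-\sqrt{\gamma_{n+1}})$. Hence, almost surely,
\[
\sum_n\E\big[r_n\|X_n-\bar\theta_n\|\mid\mathcal F_n\big]\leq2\sqrt{\gamma_1}\Big(\sup_n\sqrt{2H_n}+\sqrt d\Big)<\infty .
\]
An adapted non-negative series is almost surely finite on the event that the sum of its conditional means is finite. So $\sum_nr_n(X_n-\bar\theta_n)$ converges too.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the lower bounds}

Parts 1--3 of Theorem~\ref{thm:sharp} use a second coordinate and a starting point on an axis of symmetry. We have not determined the exact stepsize conditions for $d=1$, or for almost every starting point. Nor do we know whether the factor $\log n$ in Part 3 of Theorem~\ref{thm:main} is needed for unbounded $l$; by Part 2 it is not needed for bounded $l$.

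\subsection{Finite samples}

Theorem~\ref{thm:mc} retains condition \eqref{G}, which controls the importance weights, and Theorem~\ref{thm:random} assumes exact access to the posterior. It would be useful to have a finite-sample algorithm with the guarantee of Theorem~\ref{thm:random} for every objective. The adaptive rescaling of $l$ used in the experiments of \citet{acfg24} is also outside our analysis.

\appendix
\section{Notation}\label{sec:notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $a\asymp b$ means that $a/b$ lies between two positive constants.
\item $l_*=\inf l$, $\omega=\sup l-\inf l$, $\tau_n=\sum_{k<n}\gamma_k$ and $r_n=1-\gamma_{n+1}/\gamma_n$.
\item $g_n=\nabla l_n(\theta_n)$, $H_n=l_n(\theta_n)-l_*$ and $A_n=n^{-1}\sum_{k\leq n}\|g_k\|^2$.
\item $\bar x$, $\gamma m$ and $\gamma M$ are the mean of $\tilde\pi_{\theta,\gamma}$, the trace of its covariance, and its second moment about $\theta$.
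\item $l$ is strongly lower semi-continuous if it is lower semi-continuous and each $x$ is a limit of continuity points $x_k$ of $l$ with $l(x_k)\to l(x)$.
\item $K$ is a finite constant which may change from line to line.
\end{itemize}

\end{document}
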